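# One-Pass Space Lower Bounds for High-Dimensional Knapsack and Set Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-pass algorithms that approximate, within a factor $\alpha\ge1$, the optimum of a knapsack instance with $n$ items, $d$ dimensions, unit capacities and weights from $\{\frac1\Delta,\frac2\Delta,\dots,1\}$. Let $\gamma>0$ be a small absolute constant. If $\alpha\le n/4$, $\alpha\log n\le\gamma d$ and $\Delta\ge16\alpha^2$, then every deterministic algorithm needs $\Omega(nd/\alpha)$ bits. This holds even with unit profits and three distinct weights, and for such instances it is tight up to a constant factor.

If $\alpha^2\log^{15}n\le\gamma\min(n,d)$ and $\Delta\ge2d$, then every randomized algorithm needs $\Omega(nd/(\alpha^2\log^{15}n))$ bits. This bound already holds for unweighted set packing, where it is tight up to a factor polylogarithmic in $n$.

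## 1 Introduction

An instance of the $d$-dimensional knapsack problem has $n$ items. Item $j$ has a profit $p_j$ and a weight $A_{u,j}$ in each dimension $u$, all taken from $\{\frac1\Delta,\dots,1\}$. The optimum is
$$\mathrm{OPT}=\max\Big\{\sum_{j\in F}p_j\;:\;F\subseteq[n],\ \sum_{j\in F}A_{u,j}\le1\text{ for all }u\in[d]\Big\}.$$
A streaming algorithm reads the items once and keeps a small summary of them.

Ganguly and Sohler [6] gave a deterministic summary of $2^{O(d)}(\log d\cdot\log\Delta)^{d+1}\log n$ bits with approximation factor $O(\sqrt d)$. They also proved that a factor below $t$ in $t(t-1)$ dimensions requires $\Omega(\sqrt\Delta/t^2)$ bits, which is $\Omega(n/t^2)$ in terms of the length of their hard streams. Their summary is smaller than the input only for $d=O(\log n)$. Their lower bound does not grow with the number of dimensions and stops at the factor $\sqrt d$. We ask how small a summary can be when $d$ is large.

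Nisan's communication bound for set packing [9] is likewise at most linear in the number of sets. For $n=d$, one can combine the encoding of independent sets as packings [3] with lower bounds for vertex-arrival streams [4, 13], which gives roughly $d^2/\alpha^5$ bits. The closest tight results concern other problems. Assadi, Khanna and Li [1] settled one-pass set *cover*, and Diddapur [5] gave a deterministic lower bound for finding independent sets in edge streams. Both use one-way protocols for two players. Such protocols cannot prove hardness beyond a factor of 2 here, because one of the two players holds half of the optimal profit.

*Contributions and Overview.* A simple algorithm cuts the stream into about $\alpha$ batches and solves each one separately (Section 2). We prove two matching lower bounds, both of which apply to estimating the value $\mathrm{OPT}$.

Theorem 1 shows that deterministic algorithms need $\Omega(nd/\alpha)$ bits for $\alpha\le\min(n/4,\gamma d/\log n)$ and $\Delta\ge16\alpha^2$. In particular, the factor $\alpha=\Theta(\sqrt d)$ of [6] costs $\Omega(n\sqrt d)$ bits for all $n$ from $4\alpha$ up to $2^{\Omega(\sqrt d)}$. If $\Delta\ge(4\alpha)^L$, the bound is $\Omega((nd/\alpha)\log L)$ on instances with $2L-1$ distinct weights, which is again tight for such instances with unit profits.

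Theorem 2 shows that randomized algorithms need $\Omega(nd/(\alpha^2\log^{15}n))$ bits when $\alpha^2\log^{15}n\le\gamma\min(n,d)$ and $\Delta\ge2d$. In this range it multiplies the bound of [6] by $d/\log^{15}n$. Its hard instances are set packing instances, for which batching needs only $O((nd/\alpha^2)\log2\alpha)$ bits. For randomized algorithms on general knapsack instances, a gap of about $\alpha$ remains open.

For Theorem 1 we build two streams, with optima 1 and more than $\alpha$, that lead to the same memory state after every round. The main lemma is a variant, for almost all inputs of one player, of the Gap-Equality bound of Loff and Mukhopadhyay [8]. We prove it with the thickness method of Raz and McKenzie [12]. Equality problems were earlier used for deterministic streaming bounds by Chakrabarti and Kale [2]. As in [3], conflicts arise between an almost full weight and a tiny one.

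For Theorem 2 we plant disjoint sets among random ones. As in the chained index problem [4], the relevant part of a set is disclosed only after the set has passed. We arrange these disclosures along a binary tree, so that data can be resampled at the moment when it is used. Rare runs are stopped in the spirit of Raz [11], and a second moment argument finishes the proof. See [7] for memory bounds for other planted problems.

## 2 Batched representation

Logarithms are binary, and $n\ge2$. A *density* on a finite set is a probability mass function divided by the uniform one, unless another reference measure is named.

**Definition 1.** *An algorithm uses $S$ bits if it has at most $2^S$ memory states between consecutive items. It knows $n,d,\Delta$ and its position in the stream, and its computation is unrestricted. It $\alpha$-estimates the optimum if its output $V$ satisfies $\mathrm{OPT}/\alpha\le V\le\mathrm{OPT}$. A randomized algorithm has free access to random bits and must succeed with probability at least $2/3$ on every stream.*

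In *set packing*, the items are non-empty subsets of $[d]$, and $\mathrm{OPT}$ is the largest number of pairwise disjoint items. For $\Delta\ge2d$ this is a knapsack problem with unit profits. Give a set the weight $(\lfloor\Delta/2\rfloor+1)/\Delta$ on its elements and $1/\Delta$ elsewhere. Two intersecting sets then overflow the sack. A disjoint family has at most $d$ members, so its load is at most $1/2+d/\Delta\le1$.

**Lemma 1.** *There are deterministic algorithms that find an $\alpha$-approximate solution within the following space bounds.*

1. *$O((nd/\alpha)\log W+\log n)$ bits, if $1\le\alpha\le n$, the profits are 1 and the weights come from a known set of $W\ge2$ values.*
2. *$O((nd/\alpha^2)\log2\alpha+\log n)$ bits for set packing, if $1\le\alpha\le\min(n,d)$.*

*Proof.* For (1), cut the stream into $\lfloor\alpha\rfloor$ batches of almost equal length. Store the current batch, solve it exhaustively, and remember the best solution found so far. Some batch contains a $1/\lfloor\alpha\rfloor$ fraction of an optimal solution.

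For (2), store everything if $\alpha<2$. Otherwise use $B=\lfloor\alpha/2\rfloor$ batches and ignore sets with more than $d/B$ elements. A stored set takes $O((d/B)\log2B)$ bits. Return the best solution found, or a single set if there is none, and let $V\ge1$ be its size. A packing contains fewer than $B$ ignored sets, so $\mathrm{OPT}\le B+BV\le\alpha V$. □

## 3 Ambiguous Tuples and Deterministic Algorithms

Let $\Sigma$ be an alphabet of size $q$, let $*$ be one further symbol, and let $\Phi:(\Sigma\cup\{*\})^G\to\{0,1\}^S$ be any map, where $S\ge1$.

**Definition 2.** *A tuple $Z\in\Sigma^G$ is* ambiguous *for $\Phi$ if there are $x,y$ with $\Phi(x)=\Phi(y)$ such that $x_g\ne Z_g$ for every $g$, while $y_g=Z_g$ for at least $G/2$ positions $g$.*

**Lemma 2.** *Let $\ell=\lceil G\log q\rceil+2$ and $D=4G\ell$, and suppose that $q>D$. The fraction of tuples in $\Sigma^G$ that are not ambiguous for $\Phi$ is at most $4^S(D/q)^{G/2}$.*

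*Proof.* Let $\mathcal Z$ be the set of these tuples, and suppose that $\mu=|\mathcal Z|/q^G$ exceeds the bound. We maintain a set $K\subseteq[G]$ and non-empty sets $\mathcal A\subseteq\mathcal Z$ and $\mathcal B\subseteq(\Sigma\cup\{*\})^G$ with two properties.

- $\mathcal A$ and $\mathcal B$ have the same projection $T\subseteq\Sigma^K$ to the positions in $K$.
- For $g\notin K$, no symbol occurs at position $g$ in both $\mathcal A$ and $\mathcal B$.

Initially $K=[G]$ and $\mathcal A=\mathcal B=\mathcal Z$.

A *line* in direction $g$ consists of the points of $\Sigma^K$ with prescribed entries outside position $g$. Let $T_{-g}$ be the projection of $T$ that omits $g$. Call $T$ *narrow at $g$* if $|T|<D|T_{-g}|$. Passing to $T_{-g}$ then multiplies the relative size $|T|/q^{|K|}$ by more than $q/D$. Call $T$ *thick* if every line that meets $T$ contains at least $\ell$ of its points. Projections of thick sets are thick.

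A thick $T$ can be *split* at any $g\in K$, as follows. Color $\Sigma$ red and blue so that, on each line in direction $g$ that meets $T$, both colors occur at position $g$ among the points of $T$. A random coloring fails with probability at most $q^G2^{1-\ell}<1$. Keep the tuples of $\mathcal A$ that are red at $g$ and the tuples of $\mathcal B$ that are blue at $g$, and remove $g$ from $K$. Both properties persist, with $T_{-g}$ in place of $T$.

We begin with a preliminary stage. While $T$ is narrow at some $g$, overwrite position $g$ with $*$ throughout $\mathcal B$ and remove $g$ from $K$. Then perform the following steps for each of the $S$ output bits of $\Phi$ in turn.

1. Choose a value of the bit such that the tuples of $\mathcal B$ with this value project onto at least half of $T$. Keep only these tuples and their projections.
2. While some line contains between 1 and $\ell-1$ remaining points, delete those points. Afterwards restrict $\mathcal A$ and $\mathcal B$ to the tuples whose projection survives.
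3. While $T$ is narrow at some position, split it there.

Before step 1, the set $T$ is nowhere narrow, so it meets at most $G|T|/D$ lines. Step 2 therefore deletes at most $\ell G|T|/D=|T|/4$ points. Hence steps 1 and 2 leave a thick set of at least a quarter of the previous size.

At the end, $\Phi$ is constant on $\mathcal B$ and $\mu4^{-S}(q/D)^{G-|K|}\le1$, which forces $|K|>G/2$. Denote the current $K$ and $\mathcal B$ by $K_0$ and $\mathcal B_0$. Split at all remaining positions, and take any $Z\in\mathcal A$ and $x\in\mathcal B$. They differ at every position. Some $y\in\mathcal B_0$ agrees with $Z$ on $K_0$, and $\Phi(x)=\Phi(y)$. Thus $Z\in\mathcal Z$ is ambiguous, a contradiction. □

### Items and Conflicts

Let $L\ge2$ be an integer and let $\gamma>0$ be sufficiently small. Assume that
$$1\le\alpha\le n/4,\qquad\alpha\log n\le\gamma d,\qquad\Delta\ge(4\alpha)^L.\tag{1}$$
Put $k=2\lfloor\alpha\rfloor+2\le4\alpha$, $G=\lfloor n/k\rfloor$ and $m=\lfloor d/4\rfloor$. The stream has $k$ rounds, and each round has one item for every *group* $g\in[G]$.

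For each *level* $a\in\{0,\dots,L-1\}$ let $s_a=k^a/\Delta$. Let $b_a=1-(k-1)s_a$ for $a<L-1$, and let $b_{L-1}=s_{L-1}$. These $2L-1$ weights satisfy
$$b_a+(k-1)s_a\le1,\qquad b_a+s_{a'}>1\ \text{ for }a'>a,\qquad2b_0>1.\tag{2}$$

By the Gilbert–Varshamov bound, there is a code of length $m$ over the levels with distance at least $m/4$ and size at least $L^m/(1.755^m(L-1)^{m/4})\ge L^{m/6}$. Append to each codeword its image under $a\mapsto L-1-a$. Any two distinct extended words $x,z$ then satisfy
$$|\{u\in[2m]:x(u)>z(u)\}|\ge m/4.\tag{3}$$
Call one extended word $*$, and let the others form $\Sigma$. Then $\log q\ge(m/7)\log L$.

Give group $g$ a binary *name* $\nu_g$. It consists of the $\lceil\log G\rceil$ bits of $g-1$, their complements, and a final 0. We use $2m$ *word dimensions* and, for each round, a *block* with one dimension for each position of a name. By (1), this needs at most $d$ dimensions. In any further dimension all items have weight $s_0$.

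Let $h=\lceil16\ln k\rceil$, so that $kh\le m/8$ by (1). A *label* $U$ assigns levels to at most $h$ word dimensions. The item of round $c$ and group $g$ with word $x$ and label $U$ has the following weights.

1. In word dimension $u$, the weight is $b_{U(u)}$ if $U(u)$ is defined, and $s_{x(u)}$ otherwise.
2. At position $u$ of block $c$, the weight is $b_{\nu_g(u)}$.
3. At position $u$ of any other block, the weight is $s_{\nu_g(u)}$.

After round $k$, we pad the stream to length $n$ with items of weight $b_0$ in every dimension. All profits are 1. Two items *conflict* if they do not fit into the sack together.

**Lemma 3.** *Items of different groups conflict, and a padding item conflicts with every other item.*

*Proof.* Every item of round $c$ has weight $b_0$ at the last position of block $c$. By (2), it conflicts with the other items of its round and with the padding items. Two padding items conflict as well. Now take items of rounds $c\ne c'$ and groups $g\ne g'$. Some position $u$ has $\nu_g(u)=0$ and $\nu_{g'}(u)=1$. At this position of block $c$, the two items weigh $b_0+s_1>1$. □

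**Theorem 1.** *There is an absolute constant $\gamma>0$ such that, for every integer $L\ge2$ and all parameters satisfying (1), every deterministic one-pass algorithm that $\alpha$-estimates $d$-dimensional knapsack uses $\Omega((nd/\alpha)\log L)$ bits. This holds for unit profits and a fixed set of $2L-1$ weights.*

*Proof.* Suppose that an algorithm uses $S=\lfloor Gm\log L/50\rfloor$ bits. Fix a round, the memory state at its start, and one label for each group. The state at the end of the round is then a function $\Phi$ of the $G$ words of the round. At most $k2^S(2mL+1)^{hG}$ functions arise in this way. By Lemma 2 and a union bound, a single $Z\in\Sigma^G$ is ambiguous for all of them, provided that
$$3S+\log k+hG\log(2mL+1)<\tfrac G2\log(q/D).\tag{4}$$
We have $\log k+\log D=O(\log n+\log d+\log L)$ and $h\log(2mL+1)=O(\log^2d\cdot\log L)$. By (1), both are arbitrarily small fractions of $m\log L$ when $\gamma$ is small. Since $3/50<1/14$, inequality (4) holds. Fix such a $Z$.

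We construct two streams round by round, so that they lead to the same state after every round. They have the same labels $U_{c,g}$. Their words are denoted by $x_{c,g}$ and $y_{c,g}$ respectively, and we maintain $x_{c,g}\ne Z_g$.

In round $c$ we first choose the labels. Fix $g$. For each $c'<c$, consider the dimensions $u$ with $x_{c',g}(u)>Z_g(u)$ that no earlier label of group $g$ has used. By (3), there are at least $m/4-kh\ge m/8$ of them, which is $1/16$ of all word dimensions. Since $k(15/16)^h<1$, a greedy choice of at most $h$ unused dimensions meets all these sets. Define $U_{c,g}(u)=Z_g(u)$ on the chosen dimensions.

The labels and the common current state determine a function $\Phi$. Take $(x_{c,g})_g$ and $(y_{c,g})_g$ to be the tuples provided by Definition 2. The two states then agree after round $c$ as well.

*The first stream.* Let $c'<c$ and fix a group $g$. The label $U_{c,g}$ uses a dimension $u$ with $x_{c',g}(u)>Z_g(u)$ that $U_{c',g}$ does not use. There the two items of group $g$ weigh $b_{Z_g(u)}+s_{x_{c',g}(u)}>1$. Together with Lemma 3, this gives $\mathrm{OPT}=1$.

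*The second stream.* By averaging, some group $g$ has $y_{c,g}=Z_g$ in at least $k/2$ rounds. Take its items from these rounds. Their labels use disjoint sets of dimensions. Hence in each dimension there is a level $a$ such that at most one of these items weighs $b_a$ and the others weigh $s_a$. By (2) they fit together, so $\mathrm{OPT}\ge k/2>\alpha$.

The algorithm gives the same output on both streams. This output must be at most 1 for the first stream and greater than 1 for the second, a contradiction. □

By Lemma 1, Theorem 1 is tight up to a constant factor for its class of instances.

## 4 Randomized Algorithms: Space versus Approximation Ratio

In this section we prove a lower bound for set packing. By Section 2, it also applies to knapsack with $\Delta\ge2d$.

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that, if $\alpha\ge1$ and $\alpha^2\log^{15}n\le\gamma\min(n,d)$, then every randomized one-pass algorithm that $\alpha$-estimates set packing with $n$ sets over $d$ elements uses $\Omega(nd/(\alpha^2\log^{15}n))$ bits.*

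We reset the notation. Let $k$ be the least power of two above $3\alpha\log^5n$, and put
$$H=\log k,\qquad w=H^4,\qquad m=\lfloor n/k\rfloor,\qquad r=\lfloor d/(kH^5)\rfloor.$$
For small $\gamma$, the number $H$ exceeds any required constant, and we have $H\le\log n$, $m\ge Hk$ and $r\ge2k$. Since $mr=\Omega(nd/(\alpha^2\log^{15}n))$, it suffices to rule out algorithms with $S\le mr$ bits.

### The Two Distributions

There are $k$ rounds of $m$ sets each, followed by $n-mk$ copies of the whole universe. *Cut* $t$ lies between rounds $t$ and $t+1$, for $1\le t<k$. If $2^s$ is the largest power of two dividing $t$, put
$$I_t=\{t-2^s+1,\dots,t\},\qquad J_t=\{t+1,\dots,t+2^s\}.$$
These are the pairs of sibling intervals in the complete binary tree on $[k]$. Each pair $c<j$ lies in exactly one product $I_t\times J_t$. Each round lies in at most $H$ of the $I_t$ and at most $H$ of the $J_t$.

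The universe has one element for each round, together with the elements $(t,c,a,y)$ for $c\in I_t$, $a\in[r]$ and $y\in[w]$. Its size is $k+kHrw/2\le d$. We generate the following data in stream order.

- In round $c$, the set $(c,i)$ receives a *word* $x^t_{c,i}\in[w]^r$ for each cut $t$ with $c\in I_t$.
- At cut $t$, we choose for each $c\in I_t$ distinct *cells* $a_{c,j}\in[r]$, $j\in J_t$. Each set $(j,i)$ with $j\in J_t$ then receives a *probe* $y_{j,i}(c)\in[w]$ for every $c\in I_t$.

The set $(j,i)$ consists of the element of round $j$, the elements $(t,j,a,x^t_{j,i}(a))$ for all its words and all $a\in[r]$, and the elements $(t,c,a_{c,j},y_{j,i}(c))$ for all its probes. Sets of the same round intersect. For $(c,j)\in I_t\times J_t$, the sets $(c,i)$ and $(j,i')$ intersect exactly when
$$y_{j,i'}(c)=x^t_{c,i}(a_{c,j}).\tag{5}$$

Both distributions begin by drawing independent uniform *indices* $i_1,\dots,i_k\in[m]$. We call the sets $(c,i_c)$ *marked*. In the null distribution $\mathsf N$, all further choices are independent and uniform, so the indices play no role. The planted distribution $\mathsf P$ differs only in that each probe $y_{j,i_j}(c)$ is uniform on $[w]\setminus\{x^t_{c,i_c}(a_{c,j})\}$.

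**Lemma 4.** *Under $\mathsf P$ we always have $\mathrm{OPT}\ge k$. Under $\mathsf N$ we have $\mathrm{OPT}\le3\log^5n$ with probability at least $1-1/n$.*

*Proof.* The first claim follows from (5). Under $\mathsf N$, some $s$ sets are pairwise disjoint with probability at most $n^s(1-1/w)^{s(s-1)/2}$. For $s=\lceil4w\ln n\rceil+1$ this is at most $1/n$, and $s-1\le3\log^5n$. □

The next lemma shows that planted probes look almost uniform unless much is known about the marked words. It is proved in Appendix A.

**Lemma 5.** *Let $\xi=(\xi_c)_{c\in I_t}$ be a random tuple of words with density at most $2^{(H^2\log w+2)r}$. Choose the cells of cut $t$ independently of $\xi$. For $j\in J_t$ and $c\in I_t$, draw $y_j(c)$ uniformly from $[w]\setminus\{\xi_c(a_{c,j})\}$. Let $g_j$ be the conditional density of the vector $y_j$ given the cells and the vectors $y_{j'}$ with $j'<j$, evaluated at $y_j$. Then $\Pr[g_j>1+1/H]\le2k^{-3}$.*

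### What the Memory Knows

Fix a deterministic algorithm with $S\le mr$ bits, and let $v_t$ be its state after round $t$. Fix a cut $t$. Let $C_t$ consist of $v_t$ and all cells and probes of earlier cuts.

For a set $e$ in rounds $1,\dots,t$, consider the conditional density under $\mathsf N$ of the words of $e$, given $C_t$ and the words of all preceding sets. Let $f_e$ be its value at the actual words. The *cost* of $e$ at cut $t$ is $\kappa_e=\log\max(1,f_e)$. Costs do not depend on the indices, and they lie between 0 and $R=Hr\log w$.

**Lemma 6.** *The costs have the following properties under $\mathsf N$.*

1. *$\mathsf E\big[2^{\sum_e\kappa_e}\big]\le2^{S+mk}$.*
2. *Condition on $C_t$ and the indices. For every $z$, the probability that the marked words of rounds $1,\dots,t$ equal $z$ and $\sum_{c\le t}\kappa_{c,i_c}\le HR$ is at most $2^{HR}$ times the uniform probability of $z$.*

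*Proof.* Let $\mu$ be the probability of the state $v_t$ given the earlier cells and probes. Then $\mathsf E[1/\mu]\le2^S$. Given $C_t$, the words are uniform on a set of relative size $\mu$, so $\prod_ef_e=1/\mu$. Therefore
$$2^{\sum_e\kappa_e}=\frac1\mu\prod_e\max(1,1/f_e).$$
Given $C_t$ and the preceding words, each factor of the product has expectation at most 2. This proves (1).

For (2), write the probability of all words by the chain rule. On the given event, the factors belonging to marked sets multiply to at most $2^{HR}$ times the uniform probability of $z$. The product of the other factors sums to at most 1 over the unmarked words. □

### A Stopped Experiment

Let $\xi_t=(x^t_{c,i_c})_{c\in I_t}$ be the marked words used at cut $t$. Let $\zeta_t$ consist of the marked words of rounds $1,\dots,t$ that belong to later cuts. Let $\Theta_t$ consist of the indices, $v_t$, the cells of earlier cuts, and those probes of earlier cuts that belong to rounds after $t$. Put $\omega_t=(\Theta_t,\zeta_t)$.

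Under $\mathsf P$, the pair $(\omega_{t+1},\xi_{t+1})$ is generated from $(\omega_t,\xi_t)$ and fresh randomness alone. For $t=k-1$, the same is true of $v_k$. Let $\rho_t$ be the distribution of $\omega_t$ in which $\Theta_t$ follows $\mathsf N$ and $\zeta_t$ is independent and uniform.

The experiment $\mathsf M$ runs like $\mathsf P$, except that it performs the following steps at cut $t$.

1. Stop if $\sum_{c\le t}\kappa_{c,i_c}>HR$. Let $\nu_t(\omega,\xi)$ be the probability that the run gets past this step with $(\omega_t,\xi_t)=(\omega,\xi)$, and put $\nu_t(\omega)=\sum_\xi\nu_t(\omega,\xi)$.
2. Stop if $\nu_t(\omega_t)<2^{-r}\rho_t(\omega_t)$.
3. Draw a fresh tuple $\xi'$ from $\nu_t(\cdot\mid\omega_t)$. Generate the cells and probes as in $\mathsf P$, using $\xi'$ in place of $\xi_t$.
4. Let $g_{t,j}$, $j\in J_t$, be the densities defined in Lemma 5 for the distribution $\nu_t(\cdot\mid\omega_t)$. Stop if some $g_{t,j}$ exceeds $1+1/H$.

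Stopping only removes probability mass, and step 3 preserves the joint measure of $\omega_t$ and the tuple that is used. By induction, $\nu_t$ is pointwise at most the distribution of $(\omega_t,\xi_t)$ under $\mathsf P$. Hence, for every set $E$ of states,
$$\mathsf M[\text{no stop and }v_k\in E]\le\mathsf P[v_k\in E].\tag{6}$$

Fix the indices, and consider the words, cells and probes generated up to the end of round $t$. Let $\Lambda_t$ be their density with respect to $\mathsf N$, on the event that $\mathsf M$ has not stopped at an earlier cut. It is the product of all $g_{t',j}$ with $t'<t$ and the indicator of this event. In particular,
$$\Lambda_t\le(1+1/H)^{Hk}\le e^k\le2^r.\tag{7}$$
For $T\subseteq[k]$, let $\Lambda_{t,T}$ be the average of $\Lambda_t$ over the indices $i_j$ with $j\notin T$.

**Lemma 7.** *For every integer $b\ge2$ and all values of the indices in $T$, we have $\mathsf E_{\mathsf N}[\Lambda_{t,T}^b]\le\exp(b|T|+2kb^2/m)$.*

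*Proof.* The $b$th power is an average of products of $b$ copies of $\Lambda_t$, whose indices outside $T$ are chosen independently. Fix these indices. Let $\delta_j$ be $b$ minus the number of distinct indices that the copies use in round $j$.

Expose the data in stream order, and within a cut $t'$ expose the probes by increasing $j\in J_{t'}$. Given the past, the $m$ probe vectors of round $j$ at this cut are independent and uniform. For each copy, its factor $g_{t',j}$, set to zero if that copy has stopped or the factor exceeds $1+1/H$, depends on one of these vectors and has mean at most 1. For each distinct index, bound all but one of its factors by $1+1/H$. The product of the $b$ factors thus has conditional mean at most $(1+1/H)^{\delta_j}$.

Each $j$ occurs at no more than $H$ cuts, so the whole product has mean at most $\exp(\sum_j\delta_j)$. For $j\in T$ we use $\delta_j\le b$. For $j\notin T$, the average of $e^{\delta_j}$ is at most $(1+(e-1)b/m)^b\le e^{2b^2/m}$, independently for different $j$. □

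**Lemma 8.** *The experiment $\mathsf M$ stops with probability at most $4/k$.*

*Proof.* We bound the probability of stopping at a fixed cut $t$. Note that $2^{-r}\le k^{-3}$.

*Step 1.* Let $\mathcal G$ be the event $\sum_e\kappa_e\le3mr$. By Lemma 6(1), Markov's inequality and (7), the run reaches cut $t$ outside $\mathcal G$ with probability at most $2^r2^{S+mk-3mr}\le2^{-r}$.

Put $u_e=\kappa_e/R\in[0,1]$. On $\mathcal G$ we have $\sum_eu_e\le m$. For $T\subseteq[t]$ with $|T|=H$, let $u_T=\mathbf 1_{\mathcal G}\prod_{c\in T}u_{c,i_c}$. Under $\mathsf N$ the indices are independent of the costs, so
$$\sum_T\mathsf E_{\mathsf N}[u_T]\le\frac1{H!}\,\mathsf E_{\mathsf N}\Big[\mathbf 1_{\mathcal G}\Big(\frac1m\sum_eu_e\Big)^H\Big]\le\frac1{H!}.$$
Suppose that $\mathcal G$ holds and step 1 stops the run, so that $U=\sum_cu_{c,i_c}>H$. Choosing the members of $T$ one at a time shows that $H!\sum_Tu_T\ge U(U-1)\cdots(U-H+1)$. Hence $\sum_Tu_T\ge1$. By Hölder's inequality, $u_T\le1$, and Lemma 7 with $b=H$, this case has probability at most
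$$\sum_T\mathsf E_{\mathsf N}[\Lambda_{t,T}\,u_T]\le\Big(\frac{k^H}{H!}e^{2H^2}\Big)^{1/H}\Big(\frac1{H!}\Big)^{1-1/H}=\frac{ke^{2H}}{H!}\le k^{-2}.$$

*Step 2.* Since $\rho_t$ is a probability distribution, this step stops the run with probability at most $2^{-r}$.

*Step 4.* The variable $\Theta_t$ is a function of $C_t$ and the indices. So Lemma 6(2), summed over the marked words of earlier cuts, and (7) give
$$\nu_t(\omega,\xi)\le2^{r+HR}\rho_t(\omega)\,w^{-r|I_t|}.$$
If the run passes step 2, the density of $\nu_t(\cdot\mid\omega_t)$ is therefore at most $2^{HR+2r}=2^{(H^2\log w+2)r}$. By Lemma 5, step 4 stops the run with probability at most $2k^{-2}$.

The total is at most $4k^{-2}$ for each of the $k-1$ cuts. □

*Proof of Theorem 2.* Suppose that a randomized algorithm uses at most $mr$ bits, and consider the event that its output is at most $3\log^5n$. By Lemma 4 and the choice of $k$, this event has probability at least $2/3-1/n$ under $\mathsf N$ and at most $1/3$ under $\mathsf P$. We can therefore fix the random bits so that some set $E$ of states satisfies
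$$\mathsf N[v_k\in E]-\mathsf P[v_k\in E]\ge1/4.$$

Let $\Lambda=\Lambda_{k,\emptyset}$ for the resulting deterministic algorithm. Lemma 8 gives $\mathsf E_{\mathsf N}[\Lambda]\ge1-4/k$, and Lemma 7 gives $\mathsf E_{\mathsf N}[\Lambda^2]\le e^{8/H}$. By (6) and the Cauchy–Schwarz inequality,
$$\mathsf N[v_k\in E]-\mathsf P[v_k\in E]\le\mathsf E_{\mathsf N}|\Lambda-1|\le\sqrt{e^{8/H}-1+8/k}<1/4,$$
a contradiction. □

## A Proof of Lemma 5

We first prove a hypercontractive inequality for one word. Let $r/2\le r'\le r$. Choose $\xi\in[w]^{r'}$ and $a\in[r']$ uniformly and independently, and choose $y$ uniformly from $[w]\setminus\{\xi(a)\}$. Put $\theta=2/(w-1)$ and $\theta'=2\theta/r'$. We claim that all non-negative functions $f,h$ satisfy
$$\mathsf E[f(\xi)h(a,y)]\le\|f\|_{1/(1-\theta')}\,\|h\|_{1/(1-\theta)},\tag{8}$$
where the norms refer to the uniform measures.

We may assume that $f$ and $h$ are densities. Write $\mathrm{Ent}\,f=\mathsf E[f\ln f]$. By Jensen's inequality, the right side of (8) is at least $\exp(\theta'\,\mathrm{Ent}\,f+\theta\,\mathrm{Ent}\,h)$.

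For densities $u,u'$ on $[w]$, the average of $u(x)u'(y)$ over pairs $x\ne y$ equals $1+(1-\mathsf E[uu'])/(w-1)$. The standard bound $\mathsf E(\sqrt u-1)^2\le\mathrm{Ent}\,u$ gives
$$1-\mathsf E[uu']\le1-(\mathsf E\sqrt{uu'})^2\le\mathsf E(\sqrt u-\sqrt{u'})^2\le2\,\mathrm{Ent}\,u+2\,\mathrm{Ent}\,u'.$$
The left side is also at most 1.

Let $f_a$ be the marginal density of coordinate $a$ under $f$, and put $z(a)=\min(1,2\,\mathrm{Ent}\,f_a)$. Write $h(a,y)=\eta(a)h_a(y)$ with densities $\eta$ and $h_a$. Then the left side of (8) is at most
$$1+\frac{\mathsf E_a[\eta(a)z(a)]+2\,\mathsf E_a[\eta(a)\,\mathrm{Ent}\,h_a]}{w-1}.$$
We have $\sum_a\mathrm{Ent}\,f_a\le\mathrm{Ent}\,f$, and $e^z\le1+2z$ on $[0,1]$. The variational formula for relative entropy therefore yields
$$\mathsf E[\eta z]\le\mathrm{Ent}\,\eta+\ln\mathsf E[e^z]\le\mathrm{Ent}\,\eta+4\,\mathrm{Ent}\,f/r'.$$
Since $\mathrm{Ent}\,h=\mathrm{Ent}\,\eta+\mathsf E_a[\eta(a)\,\mathrm{Ent}\,h_a]$, the left side of (8) is at most $1+\theta'\,\mathrm{Ent}\,f+\theta\,\mathrm{Ent}\,h$. This proves (8).

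Inequality (8) extends to any number of independent copies of $(\xi,a,y)$ by the usual two-function induction [10]. Fix the last copy, apply the induction hypothesis to the others, and apply (8) to the two resulting norms as functions of the last copy.

Now fix $j\in J_t$, and condition on the cells and probes with indices $j'<j$. Let $\Gamma=\prod_{j'<j}g_{j'}$. This is the joint density of those probes at their actual values, so $\Pr[\Gamma<2^{-r}]\le2^{-r}\le k^{-3}$. Assume that $\Gamma\ge2^{-r}$.

Each word has $r'\ge r/2$ unused cells. Let $\psi$ be the conditional density of the entries of $\xi$ in these cells. The likelihood of the earlier probes, as a density, averages to 1 over uniform entries in the used cells. Bayes' rule therefore gives
$$\psi\le2^{(H^2\log w+2)r}/\Gamma\le2^{Br},\qquad B=H^2\log w+3.$$
It follows that $\|\psi\|_{1/(1-\theta')}\le2^{Br\theta'}\le2^{4B\theta}$.

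Let $F$ be the set of values of the next cells and probes for which $g_j>1+1/H$, and let $\pi$ be its conditional probability. The uniform measure of $F$ is at most $\pi/(1+1/H)$. Applying the extension of (8) to $\psi$ and $\mathbf 1_F$ gives
$$\pi\le2^{4B\theta}\Big(\frac\pi{1+1/H}\Big)^{1-\theta}.$$
Since $w=H^4$ and $H$ is large, we conclude that
$$\pi\le2^{4B}(1+1/H)^{-(w-3)/2}\le2^{4B-(w-3)/(2H)}\le2^{-3H}=k^{-3}.$$
Adding the probability that $\Gamma<2^{-r}$ proves the lemma. □
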